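\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bj}{\bm{j}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
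\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\begin{center}
\Large{\textbf{Minimax mode and maximum estimation under mixed derivative bounds and the limits of acceleration}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the mode and maximum of a regression function can be estimated from Gaussian observations collected in a fixed number of stages. The maximum is interior and nondegenerate, and smoothness is described by a known, finite, downward closed set of bounded partial derivatives that includes all those of order at most three. For every such set we obtain the minimax rates up to logarithmic factors. For a single stage we also obtain the logarithmic factors, under a combinatorial condition. The motivating case is the anisotropic H\"older space of Yoo and Ghosal, whose definition bounds more mixed derivatives than the classical one. In every dimension $d\ge2$, their single stage rates can be improved on this space by a power of the sample size, and a Gaussian prior on a sparse grid attains the optimal exponents. On balls of their norm with common integer smoothness $\alpha\ge3$, the mode can be estimated at the univariate rate for $d\le3$, a logarithm appears at $d=4$, and two stages attain the sequential rates if and only if $d\le4\alpha^2-8\alpha+2$. If the constant in their Taylor condition is bounded as well, two stages suffice in every dimension.
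\end{abstract}

\section{Introduction}
Suppose that a smooth function $f$ on $[0,1]^d$ is observed through
\begin{align}\label{eq:model}
Y_i=f(\bX_i)+\varepsilon_i,\quad i=1,\dotsc,n,
\end{align}
with independent $\mathrm N(0,\sigma^2)$ errors. The targets are the mode $\bmu$, at which $f$ is largest, and the maximum $M=f(\bmu)$. The design points may be chosen in several stages, each of which can use the responses from the earlier ones.

Much is known when $f$ belongs to a classical isotropic H\"older class of order $\alpha>2$ and has a nondegenerate maximum. With a single stage, the optimal exponents for $\bmu$ and $M$ are $(\alpha-1)/(2\alpha+d)$ and $\alpha/(2\alpha+d)$; see Akhavan, Gogolashvili and Tsybakov \cite{AGT} and the references there. With a fully sequential design they are $(\alpha-1)/(2\alpha)$ and $1/2$; see Chen \cite{Chen}, Polyak and Tsybakov \cite{PT}, Mokkadem and Pelletier \cite{MP}, and Akhavan, Pontil and Tsybakov \cite{APT}. Recent work on the sequential problem, also under isotropic smoothness, tracks the dependence on $d$ and the number of rounds \cite{Loginov,Zhang}. Belitser, Ghosal and van Zanten \cite{BGZ} showed that two stages give the sequential rates if $\alpha>1+\sqrt{1+d/2}$, and that finitely many stages do so for every $\alpha>2$.

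Yoo and Ghosal \cite{YG} developed a Bayesian theory on an anisotropic space $\mathcal H^{\bal}$ with integer smoothness $\alpha_k\ge3$ in direction $k$. Write $\alpha^*$ for the harmonic mean of the $\alpha_k$ and $\ua$ for their minimum. Up to logarithms, the single stage contraction rates in \cite{YG} for $\bmu$ and $M$ have exponents
\begin{align}\label{eq:YG}
\frac{\alpha^*(1-1/\ua)}{2\alpha^*+d}\qquad\text{and}\qquad\frac{\alpha^*}{2\alpha^*+d}.
\end{align}
A second stage accelerates the rates to $n^{-(\ua-1)/(2\ua)}$ and $n^{-1/2}$, provided that $\ua>1+\sqrt{1+d/2}$. Since \eqref{eq:YG} reduces to the familiar exponents when the $\alpha_k$ are equal, one expects that little more can be gained.

In this paper we show that both results can be improved on $\mathcal H^{\bal}$, and we find out by how much. The exponents \eqref{eq:YG} are indeed optimal for the classical anisotropic class. However, the norm of $\mathcal H^{\bal}$ controls further mixed derivatives, of total order up to $2\alpha-1$ in the isotropic case. The Taylor condition in its definition controls still more, of total order up to $d(\alpha-1)$. These classes are neither classical nor of dominating mixed smoothness, so we treat a general set of bounded derivatives.

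In the first part of the paper we study a single stage. The minimax exponents are the values of explicit linear-fractional programs. For the norm of \cite{YG} they exceed both exponents in \eqref{eq:YG}, for all $d\ge2$ and all $\bal$. If the Taylor constant is also bounded, they are at least $4/15$ and $2/5$, however large $d$ is. A conjugate Gaussian prior on a sparse grid attains the optimal exponents. When the $\alpha_k$ are equal we obtain the minimax rates up to constants, and $d=4$ turns out to be a critical dimension for the mode.

In the second part we obtain the minimax exponents for any fixed number of stages, and a necessary and sufficient condition for them to equal the sequential exponents. For $\alpha_1=\dots=\alpha_d=3$, the two-stage condition of \cite{YG} allows $d\le5$. We show that the exact range on balls of their norm is $d\le14$, and that no restriction on $d$ is needed once the Taylor constant is bounded. To the best of our knowledge, minimax rates for the mode and maximum were not previously available on these classes, for one stage or for several.

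Several of our tools are borrowed. Sparse grids go back to Smolyak \cite{Smolyak}; see Bungartz and Griebel \cite{BG}. In the approximation of intersections of mixed smoothness classes, developed by Galeev and Dinh D\~ung among others, it is a familiar principle that a linear program gives the exponent and the dimension of its optimal face governs the logarithm; see \cite{DTU} for a survey of the area. Estimation of the whole function under mixed smoothness was studied by Lin \cite{Lin}, Neumann \cite{Neumann} and Suzuki \cite{Suzuki}. Our multi-stage procedure successively discards parts of the domain, as in Minsker \cite{Minsker} and Wang, Balakrishnan and Singh \cite{WBS}. The lower bounds combine two-point arguments, as in Donoho and Liu \cite{DL}, with a stage-by-stage change of measure in the spirit of batched bandits \cite{PRCS}.

Section \ref{sec:notation} fixes the assumptions and identifies the classes of \cite{YG}. Section \ref{sec:prior} constructs the prior. The single stage and multi-stage results are in Sections \ref{sec:single} and \ref{sec:multi}, and Section \ref{sec:conclude} lists what remains open. The proofs are in Section \ref{sec:proof}, and three auxiliary lemmas are in Section \ref{sec:appendix}.

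\section{Notations and assumptions}\label{sec:notation}
We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. We write $a_n\lessapprox b_n$ if $a_n\lesssim b_n(\log n)^C$ for some $C$. Constants may depend on all fixed parameters, including $d$ and the number of stages, but not on $n$ or $f$. The Euclidean and maximum norms are $\|\bu\|$ and $\|\bu\|_\infty$, and $|\bu|=\sum_k|u_k|$. The coordinate vectors are $\be_1,\dotsc,\be_d$, and $\bm1$ is their sum. We use the usual multi-index notation $D^{\br}$, $\bx^{\br}$ and $\br!$, and $\bm Hf$ is the Hessian. It is convenient to set $\be_0=\bm0$ and $u_0=0$ for every vector $\bu$, and to write $D_k=D^{\be_k}$ for $0\le k\le d$.

\begin{definition}
A finite set $\cR\subset\mathbb N_0^d$ is \emph{admissible} if it is downward closed and contains every $\br$ with $|\br|\le3$. For such a set, let
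\[
\|f\|_{\cR}=\max_{\br\in\cR}\|D^{\br}f\|_\infty,\qquad b(\bu)=\max_{\br\in\cR}\br^T\bu\quad(\bu\ge\bm0),
\]
where derivatives may be taken in the weak sense. Let $\alpha_k$ be the largest integer with $\alpha_k\be_k\in\cR$, and let $\ua=\min_k\alpha_k$.
\end{definition}

Note that $b(\bu)\ge\ua\|\bu\|_\infty\ge3\|\bu\|_\infty$, and that $\bm Hf$ is Lipschitz when $\|f\|_{\cR}<\infty$. Fix $\lambda_0>0$, $0<\tau<1/2$ and $R>d\lambda_0$. The class $\cF(\cR)$ consists of the functions that satisfy the following assumptions.
\begin{enumerate}
\item $\|f\|_{\cR}\le R$.
\item $f(\bx)\le M-\lambda_0\|\bx-\bmu\|^2/2$ for all $\bx\in[0,1]^d$.
\item The ball $\mathcal B(\bmu,\tau)$ lies in $[0,1]^d$, and $\bm Hf\le-\lambda_0\bm I$ on it.
\end{enumerate}
Assumptions 2 and 3 hold, with small enough $\lambda_0$ and $\tau$, at any well-separated interior maximum with negative definite Hessian. We treat $\cR$ and $\sigma>0$ as known.

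A \emph{$K$-stage procedure} takes at most $n$ observations in $K$ batches. The size and design points of each batch are functions of the earlier batches and of an independent random seed. The final estimators may use all the data and the seed. Fix a level $0<\eta<1/2$. We let $\rho_{n,K}(\bmu)$ be the infimum of those $t$ for which some $K$-stage procedure satisfies
\[
\sup_{f\in\cF(\cR)}P_f(\|\widehat\bmu-\bmu\|>t)\le\eta,
\]
and define $\rho_{n,K}(M)$ in the same way. All results hold for every such $\eta$. A draw from a posterior is a randomized estimator, so our lower bounds also limit the uniform contraction rate of the posterior under any prior.

We now recall Definition 2.1 of \cite{YG}. Let $\alpha_1,\dotsc,\alpha_d\ge3$ be integers and let $\mathcal S=\{\br\in\mathbb N_0^d:\sum_kr_k/\alpha_k<1\}$. A function belongs to $\mathcal H^{\bal}$ if
\[
\|f\|_{\bal,\infty}=\max_{\br\in\mathcal S}\Big\{\|D^{\br}f\|_\infty+\sum_{k=1}^d\|D^{(\alpha_k-r_k)\be_k}D^{\br}f\|_\infty\Big\}
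\]
is finite and, for some constant $C$, all $\br\in\mathcal S$ and all $\bx,\bx_0\in(0,1)^d$,
\begin{align}\label{eq:taylor}
|D^{\br}f(\bx)-D^{\br}T_{\bx_0}f(\bx)|\le C\sum_{k=1}^d|x_k-x_{0k}|^{\alpha_k-r_k}.
\end{align}
Here $T_{\bx_0}f(\bx)=\sum_{\bi\le\bal-\bm1}D^{\bi}f(\bx_0)(\bx-\bx_0)^{\bi}/\bi!$. Let $C_f$ be the least constant in \eqref{eq:taylor}. Consider the admissible sets $\cR_0\subset\cR_1\subset\cR_2$ given by
\begin{align*}
\cR_0&=\Big\{\br:\sum_kr_k/\alpha_k\le1\Big\},\\
\cR_1&=\bigcup_{k=1}^d\Big\{\br:r_k\le\alpha_k,\ \sum_{l\ne k}r_l/\alpha_l<1\Big\},\\
\cR_2&=\cR_1\cup\{\br:\br\le\bal-\bm1\}.
\end{align*}
The first gives the classical anisotropic class. The other two describe the space of \cite{YG}.

\begin{proposition}\label{prop:class}
Every $f\in\mathcal H^{\bal}$ satisfies
\[
\|f\|_{\cR_1}\lesssim\|f\|_{\bal,\infty},\qquad\|f\|_{\cR_2}\lesssim\|f\|_{\bal,\infty}+C_f.
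\]
Every $f\in C^\infty([0,1]^d)$ belongs to $\mathcal H^{\bal}$ and satisfies both reverse inequalities.
\end{proposition}

Our lower bounds use only $C^\infty$ functions. Hence, when $R/\lambda_0$ is large enough, the results for $\cR_1$ remain true with Assumption 1 replaced by $f\in\mathcal H^{\bal}$ and $\|f\|_{\bal,\infty}\le R$. Likewise, those for $\cR_2$ remain true with $\|f\|_{\bal,\infty}+C_f\le R$. Both versions are relevant, since the theorems of \cite{YG} are stated uniformly over balls of the norm, while their second stage analysis also uses \eqref{eq:taylor}. Every individual function that satisfies the assumptions of \cite{YG} lies in $\cF(\cR_2)$ for suitable $R,\lambda_0,\tau$.

\section{Sparse grids, Gaussian prior and posterior}\label{sec:prior}
Let $q=\max_k\alpha_k$. For $j\ge0$, divide $[0,1]$ into $2^j$ equal intervals, all half-open except the last. Let $P_j$ be the operator that interpolates on each interval by a polynomial of degree $q$, at $q+1$ equally spaced nodes including the endpoints. Put $P_{-1}=0$ and
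\[
\Delta_{\bj}=\bigotimes_{k=1}^d(P_{j_k}-P_{j_k-1}),\qquad\bj\in\mathbb N_0^d.
\]
A \emph{cell of level $\bj$} is a product of such intervals with lengths $2^{-j_k}$. Its \emph{parent} is the cell of level $((j_k-1)_+)_k$ that contains it. The function $\Delta_{\bj}f$ is a polynomial on each cell of level $\bj$, and its derivatives are always computed cell by cell.

For $A\subset[0,1]^d$, let $G_{\bj}(A)$ be the set of level $\bj$ nodes in the closed parents of the level $\bj$ cells that meet $A$. There are at most $(2q+1)^d$ nodes for each such cell, and the values of $f$ at these nodes determine $\Delta_{\bj}f$ on it. Given a finite downward closed set $\Lambda$ of levels and a budget $n'$, we use the following design:
\begin{align}\label{eq:design}
\text{for each }\bj\in\Lambda,\text{ observe each node of }G_{\bj}(A)\text{ exactly }\Big\lfloor\frac{n'}{|\Lambda|\,|G_{\bj}(A)|}\Big\rfloor\text{ times.}
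\end{align}
Let $m_{\bx}$ be the total number of observations at the node $\bx$, and let $\overline Y_{\bx}$ be their mean. An array $\bth=(\theta_{\bx})$ of nodal values defines the function $f_{\bth}=\sum_{\bj\in\Lambda}\Delta_{\bj}\bth$ on $A$.

The \emph{sparse grid prior} takes $A=[0,1]^d$, independent $\theta_{\bx}\sim\mathrm N(0,\sigma^2)$, and
\[
\Lambda=\{\bj:v(\bj)<\log_2n\},\qquad\text{where }v(\bu)=2b(\bu)+|\bu|.
\]
Then $f_{\bth}$ is continuous, and $f_{\bth}(\bx)=\theta_{\bx}$ at every node. Indeed, if $\bx$ is a node of level $\bi\in\Lambda$, then $\Delta_{\bj}\bth(\bx)=0$ unless $\bj\le\bi$, and the sum over $\bj\le\bi$ telescopes to $\theta_{\bx}$. Under the posterior, the nodal values are therefore independent with
\begin{align}\label{eq:post}
\theta_{\bx}\mid\bm Y\sim\mathrm N\Big(\frac{m_{\bx}\overline Y_{\bx}}{m_{\bx}+1},\frac{\sigma^2}{m_{\bx}+1}\Big).
\end{align}
We write $M_{\bth}$ for the maximum of $f_{\bth}$ and $\bmu_{\bth}$ for any measurably chosen maximizer. The construction does not use $R$, $\lambda_0$ or $\tau$.

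\section{Main results for a single stage}\label{sec:single}
\subsection{Minimax and posterior contraction rates}
For $0\le k\le d$, define
\begin{align}\label{eq:beta1}
\beta_{1,k}=\min_{\bu\ge\bm0,\,\bu\ne\bm0}\frac{b(\bu)-u_k}{v(\bu)},\qquad\beta_1=\min_{1\le k\le d}\beta_{1,k},\qquad\gamma_1=\beta_{1,0}.
\end{align}
These numbers lie in $(0,1/2)$. The function
\[
\Phi_k(\bu)=b(\bu)-u_k-\beta_{1,k}v(\bu)=(1-2\beta_{1,k})b(\bu)-u_k-\beta_{1,k}|\bu|
\]
is nonnegative, convex and piecewise linear on $\{\bu\ge\bm0\}$. Its zero set $\cK_k$ is thus a polyhedral cone on which $b$ is linear. Put
\[
p_k=\dim\cK_k-1,\qquad\omega_{n,k}=n^{-\beta_{1,k}}(\log n)^{p_k(1-\beta_{1,k})}.
\]
We call the index $k$ \emph{regular} if the following holds. Whenever $\br\in\cR$ satisfies $\br^T\bu=b(\bu)$ throughout $\cK_k$, the projection $\bu\mapsto(u_l:r_l>(\be_k)_l)$ is injective on the span of $\cK_k$. This is automatic when $p_k=0$, because $b(\bu)>u_k$ for $\bu\ne\bm0$.

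\begin{theorem}\label{th:single}
For every admissible $\cR$,
\[
n^{-\beta_1}\lesssim\rho_{n,1}(\bmu)\lesssim\max_{1\le k\le d}\omega_{n,k},\qquad n^{-\gamma_1}\lesssim\rho_{n,1}(M)\lesssim\omega_{n,0}.
\]
The upper bounds are attained with independent uniform design points. Moreover, $\rho_{n,1}(\bmu)\gtrsim\omega_{n,k}$ for every regular $k\ge1$, and $\rho_{n,1}(M)\asymp\omega_{n,0}$ if the index $0$ is regular.
\end{theorem}

\begin{theorem}\label{th:post}
For every admissible $\cR$, there is a constant $C$ such that the sparse grid posterior, with budget $n'\asymp n$, satisfies
\[
\sup_{f\in\cF(\cR)}\mathrm E_f\Pi\Big(\|\bmu_{\bth}-\bmu\|>n^{-\beta_1}(\log n)^C\ \text{ or }\ |M_{\bth}-M|>n^{-\gamma_1}(\log n)^C\Bigm|\bm Y\Big)\to0.
\]
The maximizer and the maximum of the posterior mean of $f_{\bth}$ converge at the same rates.
\end{theorem}

\subsection{Rates on the anisotropic H\"older space}
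\begin{corollary}\label{cor:aniso}
Let $d\ge2$ and let $\alpha_1,\dotsc,\alpha_d\ge3$ be integers.
\begin{enumerate}
\item[{\rm(i)}] For $\cR_0$, the exponents $\beta_1$ and $\gamma_1$ are those in \eqref{eq:YG}.
\item[{\rm(ii)}] For $\cR_1$ and $\cR_2$, both exponents are strictly larger than those in \eqref{eq:YG}.
\item[{\rm(iii)}] For $\cR_2$,
\[
\beta_1\ge\frac{(\ua-1)^2}{\ua(2\ua-1)}\ge\frac4{15},\qquad\gamma_1\ge\frac{\ua-1}{2\ua-1}\ge\frac25.
\]
\end{enumerate}
\end{corollary}

When the $\alpha_k$ are equal, every index is regular and the rates are known up to constants.

\begin{corollary}\label{cor:iso}
Let $d\ge2$ and $\alpha_1=\dots=\alpha_d=\alpha\ge3$. For $\cR_1$, we have $\rho_{n,1}(M)\asymp n^{-(2\alpha-1)/(4\alpha-2+d)}$ and
\[
\rho_{n,1}(\bmu)\asymp\begin{cases}
n^{-(\alpha-1)/(2\alpha+1)},&d=2,3,\\
n^{-(\alpha-1)/(2\alpha+1)}(\log n)^{(\alpha+2)/(2\alpha+1)},&d=4,\\
n^{-(2\alpha-2)/(4\alpha-2+d)},&d\ge5.
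\end{cases}
\]
For $\cR_2$, the rate for $M$ is the same if $d=2$, and the rate for $\bmu$ is the same if $d\le4$. In the remaining cases,
\begin{align*}
\rho_{n,1}(M)&\asymp n^{-(\alpha-1)/(2\alpha-1)}(\log n)^{(d-1)\alpha/(2\alpha-1)},&&d\ge3,\\
\rho_{n,1}(\bmu)&\asymp n^{-\beta_1},\quad\beta_1=\frac{\alpha-1}{2\alpha-1}\Big(1-\frac{d-2}{\alpha(d-2)+1}\Big),&&d\ge5.
\end{align*}
\end{corollary}

For example, when $\alpha=3$ and $d=10$, the exponents \eqref{eq:YG} are $1/8$ and $3/16$. The minimax exponents are $1/5$ and $1/4$ for $\cR_1$, and $34/125$ and $2/5$ for $\cR_2$. The change at $d=4$ comes from two competing perturbations of $f$. Below this dimension, the one that is hardest to detect is narrow in a single coordinate. Above it, the hardest one is narrow in all coordinates. At $d=4$ the intermediate shapes are equally hard, and a number of them of order $\log n$ can be superposed.

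\section{Multi-stage estimation and accelerated rates}\label{sec:multi}
We extend \eqref{eq:beta1} by a recursion. Start from $\beta_{0,k}=0$. For $s\ge0$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
c_s(\bu)&=\max\Big\{\sum_{k\in S}u_k-\sum_{k\in T}\beta_{s,k}:S,T\subset\{1,\dotsc,d\},\ |S|=|T|\Big\},\\
U_{s+1}&=\{\bu\ge\bm0:2b(\bu)+c_s(\bu)\ge1\},\\
\beta_{s+1,k}&=\min_{\bu\in U_{s+1}}\{b(\bu)-u_k\},\qquad0\le k\le d.
\end{aligned}
\end{equation}
The sets $S$ and $T$ may be empty. Put $\beta_s=\min_{1\le k\le d}\beta_{s,k}$ and $\gamma_s=\beta_{s,0}$. Since $c_0(\bu)=|\bu|$, this agrees with \eqref{eq:beta1} for $s=1$.

To interpret the recursion, consider a bump with side lengths $n^{-u_k}$. Assumption 1 allows it to have height $n^{-b(\bu)}$. After $s$ stages, the region that may still contain the mode has room for $n^{c_s(\bu)}$ such bumps. The set $U_{s+1}$ collects the shapes that a further $n$ observations, spread over these positions, cannot reliably detect.

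\begin{theorem}\label{th:multi}
For every admissible $\cR$ and every fixed $K\ge1$,
\[
n^{-\beta_K}\lesssim\rho_{n,K}(\bmu)\lessapprox n^{-\beta_K},\qquad n^{-\gamma_K}\lesssim\rho_{n,K}(M)\lessapprox n^{-\gamma_K}.
\]
\end{theorem}

The next theorem tells when these are the sequential rates. It uses a last stage of the kind proposed in \cite{BGZ,YG}. Given a pilot estimate $\widetilde\bmu$, let $\cQ=\widetilde\bmu+[-\delta_n,\delta_n]^d$, translated into $[0,1]^d$ if necessary. Apply Section \ref{sec:prior}, rescaled to $\cQ$, with $\Lambda=\{\bm0\}$ and budget $\lfloor n/2\rfloor$. Thus $f_{\bth}$ is a single tensor product polynomial whose nodal values have the posterior \eqref{eq:post}, and it is maximized over $\cQ$.

\begin{theorem}\label{th:accel}
Let $\cR$ be admissible and let $K\ge2$ be fixed.
\begin{enumerate}
\item[{\rm(i)}] If $\beta_{K-1}\ge1/(2\ua)$, then $\beta_K=(\ua-1)/(2\ua)$ and $\gamma_K=1/2$. Otherwise both exponents are strictly smaller than these values.
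\item[{\rm(ii)}] Suppose that $\rho_{n,K-1}(\bmu)\lesssim n^{-1/(2\ua)}$ for every level $\eta$, as is the case when $\beta_{K-1}>1/(2\ua)$. Then
\begin{align}\label{eq:seq}
\rho_{n,K}(\bmu)\asymp n^{-(\ua-1)/(2\ua)},\qquad\rho_{n,K}(M)\asymp n^{-1/2}.
\end{align}
No fully sequential design improves these rates.
\item[{\rm(iii)}] Suppose that $\beta_1>1/(2\ua)$. Let $\widetilde\bmu$ maximize the sparse grid posterior mean with budget $\lfloor n/2\rfloor$, and let $\delta_n=n^{-1/(2\ua)}$. Then, for every $m_n\to\infty$, the second stage posterior satisfies
\[
\sup_{f\in\cF(\cR)}\mathrm E_f\Pi\Big(\|\bmu_{\bth}-\bmu\|>m_nn^{-(\ua-1)/(2\ua)}\text{ or }|M_{\bth}-M|>m_nn^{-1/2}\Bigm|\bm Y\Big)\to0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:two}
Let $d\ge2$ and let $\alpha_1,\dotsc,\alpha_d\ge3$ be integers.
\begin{enumerate}
\item[{\rm(i)}] For $\cR_0$, two stages give the sequential exponents if and only if $d\le2(\ua-2)\alpha^*$.
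\item[{\rm(ii)}] For $\cR_1$, two stages attain \eqref{eq:seq} if $d\le4\ua^2-8\ua+2$. If the $\alpha_k$ are equal and $d$ exceeds this bound, every two-stage procedure misses each rate in \eqref{eq:seq} by a power of $n$.
\item[{\rm(iii)}] For $\cR_2$, the conclusion of Theorem \ref{th:accel}(iii) holds for all $d$ and $\bal$.
\item[{\rm(iv)}] For $\cR_1$ with common smoothness $\alpha$, the recursion \eqref{eq:rec} becomes
\[
\beta_{s+1}=(\alpha-1)\min\{x_s,2y_s\},\qquad\gamma_{s+1}=\min\{\alpha x_s,(2\alpha-1)y_s\},
\]
where $x_s=\min\{1/(2\alpha),(1+\beta_s)/(2\alpha+1)\}$ and $y_s=(1+d\beta_s)/(4\alpha-2+d)$.
\end{enumerate}
\end{corollary}

With common smoothness, the condition in (i) reads $\alpha\ge1+\sqrt{1+d/2}$. The threshold of \cite{BGZ,YG} is therefore the right one for the classical class. By (iii), a two-stage posterior attains the sequential rates at every function that satisfies the assumptions of \cite{YG}, whether or not this threshold is met.

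\begin{remark}
The sets $S$ and $T$ in \eqref{eq:rec} may differ because the Hessian can turn an error in one partial derivative into a displacement along another coordinate. For example, let $d=13$ and $\cR=\{\br:r_1\le3,\ r_2+\dots+r_{13}\le4\}$. Then $\beta_{1,1}=1/5$ and $\beta_{1,k}=3/20$ for $k\ge2$. Each $D_kf$ is thus estimated in the first stage with an error much smaller than the bandwidth $n^{-1/(2\alpha_k)}$ of its own direction. Nevertheless $\beta_1<1/6$, so two stages miss both sequential rates.
\end{remark}

\section{Conclusion and future works}\label{sec:conclude}
For an admissible set of bounded derivatives and a fixed number of stages, the minimax exponents for the mode and maximum are given by \eqref{eq:rec}. The exponents and the two-stage threshold of \cite{YG} are those of the classical H\"older class. On the smaller space for which they were proved, they can be improved to the extent given in Corollaries \ref{cor:aniso}, \ref{cor:iso} and \ref{cor:two}.

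We have not determined the single stage logarithmic factor at indices that are not regular, nor the logarithmic factors for $K\ge2$ outside Theorem \ref{th:accel}(ii). The exact single stage rates are attained here by a projection estimator, and Theorem \ref{th:post} matches them only up to logarithms. Credible sets for the sparse grid posterior and adaptation to an unknown $\cR$ are natural further questions.

\section{Proofs}\label{sec:proof}
\begin{proof}[Proof of Proposition \ref{prop:class}]
Every derivative in $\|f\|_{\bal,\infty}$ is indexed by an element of $\cR_1$. Conversely, suppose that $r_k\le\alpha_k$ and $\br'=\br-r_k\be_k\in\mathcal S$. The norm bounds $D^{\br'}f$ and its derivative of order $\alpha_k$ in $x_k$. By the Landau--Kolmogorov inequality on an interval, it also bounds the intermediate derivative $D^{\br}f$. This proves the claims about $\cR_1$.

By \eqref{eq:taylor} with $\br=\bm0$, the polynomial $T_{\bx_0}f$ is bounded on the cube by $\|f\|_\infty+dC_f$. It lies in a fixed finite dimensional space, so its derivatives obey the same bound up to a constant. Its derivative of order $\bi\le\bal-\bm1$ at $\bx_0$ is $D^{\bi}f(\bx_0)$. Since $\bx_0$ is arbitrary, this gives the bound on $\|f\|_{\cR_2}$.

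It remains to show $C_f\lesssim\|f\|_{\cR_2}$ for smooth $f$. Fix $\br\in\mathcal S$, let $\bm m=\bal-\br$, and order the coordinates so that $1\le m_1\le\dots\le m_d$. Call $\sum_li_l/m_l$ the weight of $\bi$. If the weight is at least one, then $|(\bx-\bx_0)^{\bi}|\le h:=\max_k|x_k-x_{0k}|^{m_k}$.

Expand $D^{\br}f$ about $\bx_0$ successively in $x_1,\dotsc,x_d$, stopping each expansion when the total weight reaches one. This produces all Taylor terms of weight less than one, and remainders bounded by $h\|D^{\br+\bi}f\|_\infty$. In a remainder, $\bi=(i_1,\dotsc,i_k,0,\dotsc,0)$ has weight at least one and $\bi-\be_k$ has weight less than one. If $i_1=\dots=i_{k-1}=0$, then $\bi=m_k\be_k$ and $\br+\bi\in\cR_1$. Otherwise the first $k-1$ coordinates contribute at least $1/m_k$ to the weight, so $i_k<m_k$ and $\br+\bi\le\bal-\bm1$. In both cases $\br+\bi\in\cR_2$. The terms of $D^{\br}T_{\bx_0}f$ not yet accounted for have weight at least one, so they too are at most $h\|f\|_{\cR_2}$.
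\end{proof}

We now collect the facts shared by the remaining proofs. The minima in \eqref{eq:rec} are attained because $b(\bu)-u_k\ge2b(\bu)/3\ge2\|\bu\|_\infty$. The closed set $U_s$ excludes $\bm0$ and contains $\{b\ge1/2\}$. By induction, the sets $U_s$ decrease. Hence, for $s\ge1$ and $0\le k\le d$,
\begin{align}\label{eq:facts}
0<2\gamma_s/3\le\beta_{s,k}\le\gamma_s\le1/2,\qquad\beta_{s,k}\le\beta_{s+1,k}.
\end{align}
If $\widehat\bmu$ maximizes $g$ over a cube $\cQ$ that contains $\bmu$, then Assumption 2 gives $\lambda_0\|\widehat\bmu-\bmu\|^2/2\le(g-f)(\widehat\bmu)-(g-f)(\bmu)$. Writing $\mathrm{Lip}_{\cQ}$ for the Lipschitz constant on $\cQ$, we obtain
\begin{align}\label{eq:argmax}
\|\widehat\bmu-\bmu\|\le2\lambda_0^{-1}\mathrm{Lip}_{\cQ}(g-f),\qquad|g(\widehat\bmu)-M|\le\sup_{\cQ}|g-f|.
\end{align}
Let $L=\log_2n$ and $\Lambda_s=\{\bj:\bj/L\notin U_s\}$. This set is downward closed and has $O(L^d)$ elements, and $\Lambda_1$ is the index set of the sparse grid prior. Probability statements in the upper bounds are uniform over $\cF(\cR)$.

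\begin{lemma}\label{lem:estimate}
Let $s\ge1$. Suppose that a nonempty set $A$ meets $\lessapprox n^{c_{s-1}(\bj/L)}$ cells of level $\bj$, uniformly in $\bj$. Use the design \eqref{eq:design} with $\Lambda=\Lambda_s$ and $n'\asymp n$, and let $\bth$ be the mean of \eqref{eq:post} or a draw from it. With probability tending to one,
\begin{align}\label{eq:sup}
\sup_A|D_k(f_{\bth}-f)|\lessapprox n^{-\beta_{s,k}}\quad(0\le k\le d),\qquad\sup_A|D^{\be}(f_{\bth}-f)|\lessapprox n^{-\gamma_s/3}\quad(|\be|=2).
\end{align}
\end{lemma}

\begin{proof}
Write $c=c_{s-1}$. For $|\be|\le2$, put $a=\min_{\bu\in U_s}\{b(\bu)-\be^T\bu\}$. This equals $\beta_{s,k}$ if $\be=\be_k$, and always lies in $[\gamma_s/3,1/2]$.

Let $\bj\in\Lambda_s$ and $\bu=\bj/L$. Since $c(\bu)\le|\bu|\le db(\bu)/3$ and $2b(\bu)<1-c(\bu)$, we have $1-c(\bu)>6/(d+6)$. Rounding in \eqref{eq:design} is therefore harmless, and $1/m_{\bx}\lessapprox n^{c(\bu)-1}$ on $G_{\bj}(A)$. The variable $\theta_{\bx}-f(\bx)$ is normal, with mean at most $R/m_{\bx}$ in absolute value and variance at most $2\sigma^2/m_{\bx}$. There are at most $n$ nodes. Thus, with probability tending to one, $|\theta_{\bx}-f(\bx)|\lesssim(L/m_{\bx})^{1/2}$ at all of them. On this event,
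\begin{align}\label{eq:noise}
\sup_A|D^{\be}(\Delta_{\bj}\bth-\Delta_{\bj}f)|\lessapprox n^{\be^T\bu-(1-c(\bu))/2}.
\end{align}
The exponent is nondecreasing in each coordinate of $\bu$. Increase $\bu$ to a point $\bu'$ with $2b(\bu')+c(\bu')=1$. The exponent there is $\be^T\bu'-b(\bu')\le-a$. So the sum of \eqref{eq:noise} over $\Lambda_s$ is $\lessapprox n^{-a}$.

By Lemma \ref{lem:approx}, the omitted levels contribute at most a constant times
\[
\sum_{\bj\notin\Lambda_s}2^{\be^T\bj-b(\bj)}\le\sum_{\bj}\min\{n^{-a},2^{-\|\bj\|_\infty}\}\lesssim L^dn^{-a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $s\ge1$ and $\epsilon_k=n^{-\beta_{s,k}}(\log n)^C$. Suppose that $\bmu\in A$ and $\sup_A|D_k(\widehat f-f)|\le\epsilon_k$ for $0\le k\le d$. Then, for large $n$, the set
\[
A'=\Big\{\bx\in A:\widehat f(\bx)\ge\sup_A\widehat f-2\epsilon_0,\ |D_k\widehat f(\bx)|\le\epsilon_k\text{ for }1\le k\le d\Big\}
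\]
contains $\bmu$, has diameter $\lessapprox n^{-\beta_s}$, and meets $\lessapprox n^{c_s(\bj/L)}$ cells of level $\bj$, uniformly in $\bj$.
\end{lemma}

\begin{proof}
Since $f(\bmu)=M$ and $\nabla f(\bmu)=\bm0$, we have $\bmu\in A'$. On $A'$, we have $f\ge M-4\epsilon_0$ and $|D_kf|\le2\epsilon_k$ for $k\ge1$. Assumption 2 gives $A'\subset\mathcal B(\bmu,\tau)$ for large $n$. On this ball, Assumption 3 gives $\lambda_0\|\bx-\bx'\|\le\|\nabla f(\bx)-\nabla f(\bx')\|$, and the diameter bound follows.

Let $\bu=\bj/L$ and $t\ge0$. The box $\prod_{k\ge1}[-2\epsilon_k,2\epsilon_k]$ is covered by $\lessapprox n^{\sum_k(t-\beta_{s,k})_+}$ cubes of side $n^{-t}$. The points of $A'$ whose gradient lies in one of these cubes form a set of diameter $\lesssim n^{-t}$, which meets $\lesssim n^{\sum_k(u_k-t)_+}$ cells of level $\bj$.

To choose $t$, sort the $2d$ numbers $u_1,\dotsc,u_d,\beta_{s,1},\dotsc,\beta_{s,d}$ into a lower and an upper half, and take $t$ between the halves. Let $S$ index the $u_k$ in the upper half, and let $T$ index the $\beta_{s,k}$ in the lower half. Then $|S|=|T|$, and
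\[
\sum_{k=1}^d(t-\beta_{s,k})_++\sum_{k=1}^d(u_k-t)_+=\sum_{k\in S}u_k-\sum_{k\in T}\beta_{s,k}\le c_s(\bu).\qedhere
\]
\end{proof}

All lower bounds are obtained by perturbing one quadratic. Choose a symmetric matrix $\bm\Gamma$ with eigenvalues in $(\lambda_0,R/d)$ such that every square submatrix of $\bm\Gamma^{-1}$ is nonsingular. This is possible because each minor is a nonzero polynomial on the space of symmetric matrices, as the Hilbert matrix shows. Put
\[
\bz_0=\bm1/2,\qquad g_0(\bx)=-(\bx-\bz_0)^T\bm\Gamma(\bx-\bz_0)/2.
\]
Then $\|g_0\|_{\cR}<R$. There is a constant $\kappa_*>0$ with the following property. If $\psi$ is smooth and $\|\psi\|_{\cR}\le\kappa_*$, then $g_0+\psi$ has norm at most $R$, has Hessian at most $-\lambda_0\bm I$ everywhere, and has its mode within $1/2-\tau$ of $\bz_0$. In particular, $g_0+\psi\in\cF(\cR)$. We also fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

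We use the two-point bound in the following form. If two members of $\cF(\cR)$ give laws at total variation distance less than $1-2\eta$, and their targets are more than $2t$ apart, then no estimator has error at most $t$ with probability at least $1-\eta$ under both.

\begin{proof}[Proof of Theorem \ref{th:single}]
Define $\ell_k$ by $2^{\ell_k}=n(\log n)^{p_k}$, so that $\ell_k^{p_k}2^{-\beta_{1,k}\ell_k}\asymp\omega_{n,k}$.

\emph{Upper bounds.} In this part of the proof, let $P_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $q$ on each interval of level $j$. The $\Delta_{\bj}$ are then mutually orthogonal projections. The range of $\Delta_{\bj}$ has an orthonormal basis of tensor products of the multiwavelets of Alpert \cite{Alpert}. Each basis function $\varphi$ is supported on one parent cell, each parent carries a bounded number of them, and $\|D^{\be}\varphi\|_\infty\lesssim2^{\be^T\bj+|\bj|/2}$.

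Take independent uniform design points and split the sample in half. In each half, estimate $\int f\varphi$ by the average of $Y_i\varphi(\bX_i)$. Let $\widehat f$ be the resulting expansion over $\Lambda_1$ from the first half. Since $2^{|\bj|}\le n$ on $\Lambda_1$, Bernstein's inequality shows that all its coefficient errors are $\lesssim n^{-1/2}\log n$ with probability tending to one. This gives the bound \eqref{eq:noise} with $c(\bu)=|\bu|$. The rest of the proof of Lemma \ref{lem:estimate} is unchanged, so $\widehat f$ satisfies \eqref{eq:sup} with $s=1$ and $A=[0,1]^d$. Choose $\widetilde\bmu$ in the set $A'$ of Lemma \ref{lem:cover}, and let $\widetilde{\bm H}=\bm H\widehat f(\widetilde\bmu)$. With probability tending to one,
\begin{align}\label{eq:pilot}
\|\widetilde\bmu-\bmu\|\lessapprox n^{-\beta_1},\qquad\|\widetilde{\bm H}-\bm Hf(\widetilde\bmu)\|\lessapprox n^{-\gamma_1/3}.
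\end{align}

From the second half, form the expansion over $\{\bj:v(\bj)<\ell_k\}$, apply $D_k$, and evaluate at $\widetilde\bmu$. Call the result $Z_k$. Conditionally on the first half, Lemmas \ref{lem:approx} and \ref{lem:shell} bound its bias for $D_kf(\widetilde\bmu)$ by a constant times
\[
\sum_{v(\bj)\ge\ell_k}2^{j_k-b(\bj)}=\sum_{v(\bj)\ge\ell_k}2^{-\beta_{1,k}v(\bj)-\Phi_k(\bj)}\lesssim\ell_k^{p_k}2^{-\beta_{1,k}\ell_k}\asymp\omega_{n,k}.
\]
By orthonormality, its variance is at most a constant times $n^{-1}\sum_\varphi\{D_k\varphi(\widetilde\bmu)\}^2$. This is bounded by a constant times
\[
\frac1n\sum_{v(\bj)<\ell_k}2^{2j_k+|\bj|}=\frac1n\sum_{v(\bj)<\ell_k}2^{(1-2\beta_{1,k})v(\bj)-2\Phi_k(\bj)}\lesssim\frac{\ell_k^{p_k}2^{(1-2\beta_{1,k})\ell_k}}n\asymp\omega_{n,k}^2.
\]
Set $\widehat M=Z_0$ and $\widehat\bmu=\widetilde\bmu-\widetilde{\bm H}^{-1}(Z_1,\dotsc,Z_d)^T$. On the event \eqref{eq:pilot}, the inverse exists and is bounded, and
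\[
M-f(\widetilde\bmu)\lessapprox n^{-2\beta_1}\le n^{-4\gamma_1/3},\qquad\|\nabla f(\widetilde\bmu)-\widetilde{\bm H}(\widetilde\bmu-\bmu)\|=o(n^{-\beta_1}).
\]
Both upper bounds now follow from Chebyshev's inequality.

\emph{Lower bounds.} Let $k$ be regular and write $\ell=\ell_k$. Fix a closed $p_k$-dimensional ball $B$ in the relative interior of $\{\bu\in\cK_k:v(\bu)=1\}$. Choose a $1$-separated set $J\subset\ell B$ with $|J|\asymp\ell^{p_k}$. Define
\[
\psi=\sum_{\bu\in J}\psi_{\bu},\qquad\psi_{\bu}(\bx)=2^{u_k-b(\bu)}\bx^{\be_k}\prod_{l=1}^d\phi(2^{u_l}x_l),\qquad\bx\in\mathbb R^d.
\]
We claim that
\begin{align}\label{eq:psi}
D_k\psi(\bm0)\asymp\omega_{n,k},\qquad\int\psi^2\lesssim1/n,\qquad\max_{\br\in\cR}\|D^{\br}\psi\|_\infty\lesssim1.
\end{align}
The first relation holds because $b(\bu)-u_k=\beta_{1,k}\ell$ on $J$. For the second, note that $|\psi_{\bu}|\le2^{-b(\bu)}$ and $v=\ell$ on $J$. Therefore
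\[
\int|\psi_{\bu}\psi_{\bu'}|\le2^{d-b(\bu)-b(\bu')-\sum_l\max(u_l,u_l')}=2^{d-\ell-|\bu-\bu'|/2}.
\]
Summing over the separated set $J$ gives $\int\psi^2\lesssim|J|2^{-\ell}\asymp1/n$.

For the third relation, we have $\|D^{\br}\psi_{\bu}\|_\infty\lesssim2^{\br^T\bu-b(\bu)}$. The function $b(\bu)-\br^T\bu$ is linear and nonnegative on $\cK_k$. If it is not identically zero there, it is $\gtrsim\ell$ on $J$, and $\|D^{\br}\psi\|_\infty\to0$. Suppose that it is identically zero. For every $l$ with $r_l>(\be_k)_l$, the derivative $D^{\br}\psi_{\bu}(\bx)$ vanishes unless $1/2\le2^{u_l}|x_l|\le1$. At a given $\bx$, this confines each such $u_l$ to an interval of length one. By regularity, $\bu$ is confined to a set of bounded diameter. Only boundedly many terms are therefore nonzero at $\bx$, which proves \eqref{eq:psi}.

For $\bz$ in a small fixed ball about $\bz_0$, the quadratic $g_{\bz}(\bx)=g_0(\bx)+(\bx-\bz_0)^T\bm\Gamma(\bz-\bz_0)$ has mode $\bz$ and satisfies $\|g_{\bz}-g_0\|_{\cR}\le\kappa_*/2$. The law of a single stage design does not depend on $f$. Averaging over the ball and using \eqref{eq:psi}, we find $\bz$ with $\mathrm E\sum_i\psi(\bX_i-\bz)^2\lesssim1$. Compare $g_{\bz}$ with $g=g_{\bz}+\kappa\psi(\cdot-\bz)$. For a small constant $\kappa>0$, both lie in $\cF(\cR)$, and Markov's inequality and Lemma \ref{lem:tv} make their total variation distance less than $1-2\eta$. If $k=0$, their maxima differ by at least $\kappa\psi(\bm0)\asymp\omega_{n,0}$. If $k\ge1$, then $D_kg(\bz)\asymp\omega_{n,k}$ and $\bm Hg$ is bounded, so their modes are $\gtrsim\omega_{n,k}$ apart.

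For an arbitrary $k$, take $J$ to be a single point of $\cK_k$ with $v=\log_2n$. Then \eqref{eq:psi} holds with $n^{-\beta_{1,k}}$ in place of $\omega_{n,k}$, without any regularity. The same argument gives the remaining lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
The cube has $2^{|\bj|}=n^{c_0(\bj/L)}$ cells of level $\bj$, so Lemma \ref{lem:estimate} applies with $s=1$. The function $f_{\bth}$ is continuous and piecewise polynomial. Hence the cellwise gradient bound in \eqref{eq:sup} bounds the Lipschitz constant of $f_{\bth}-f$, and \eqref{eq:argmax} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:aniso}]
By homogeneity,
\begin{align}\label{eq:polar}
\beta_{1,k}=\min_{\bw\in\cW}\frac{1-w_k}{2+|\bw|},\qquad\cW=\{\bw\ge\bm0:b(\bw)\le1\}.
\end{align}
Indeed, the ratio is strictly decreasing in every coordinate, so its minimizers satisfy $b(\bw)=1$. They generate $\cK_k$. For $\cR_0$, we have $\cW=\prod_k[0,1/\alpha_k]$. The unique minimizer is the corner $(1/\alpha_1,\dotsc,1/\alpha_d)$, which gives (i). The sets $\cW$ for $\cR_1$ and $\cR_2$ are compact subsets of this box. They exclude the corner because $\alpha_1\be_1+\be_2\in\cR_1$, which gives (ii). For $\cR_2$, every $\bw\in\cW$ has $w_k\le1/\ua$ and $(\ua-1)|\bw|\le(\bal-\bm1)^T\bw\le1$. This gives (iii).
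\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Consider $\cR_1$ first. Denote the largest and second largest coordinates of $\bu$ by $x+y$ and $y$. For $k\ge1$,
\begin{equation}\label{eq:xy}
\begin{gathered}
b(\bu)=\alpha x+(2\alpha-1)y,\qquad b(\bu)-u_k\ge(\alpha-1)(x+2y),\\
v(\bu)\le(2\alpha+1)x+(4\alpha-2+d)y.
\end{gathered}
\end{equation}
The first inequality is an equality exactly when $u_k=x+y$. The second is an equality exactly when all coordinates but a largest one equal $y$. Hence
\[
\beta_{1,k}=\min\Big\{\frac{\alpha-1}{2\alpha+1},\frac{2\alpha-2}{4\alpha-2+d}\Big\},\qquad\gamma_1=\min\Big\{\frac{\alpha}{2\alpha+1},\frac{2\alpha-1}{4\alpha-2+d}\Big\}.
\]
In $\gamma_1$ the second entry is strictly smaller, and $\cK_0$ is the ray through $\bm1$. The cone $\cK_k$ is generated by $\be_k$ if $d\le3$, by $\bm1$ if $d\ge5$, and by both if $d=4$. In the last case, any $\br$ with $\br^T\bu=b(\bu)$ on the cone has $r_k=\alpha>1$ and $|\br|=2\alpha-1$. So $r_l>0$ for some $l\ne k$. The coordinates $u_k$ and $u_l$ determine a point of the span of $\be_k$ and $\bm1$, so $k$ is regular. Theorem \ref{th:single} now gives the rates for $\cR_1$.

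Passing to $\cR_2$ adds the constraint $|\bw|\le1/(\alpha-1)$ to \eqref{eq:polar}. For $d=2$ it is redundant. For $d\ge3$, the point $\bm1/\{d(\alpha-1)\}$ satisfies it with equality, and satisfies the old constraints strictly because $d(\alpha-1)>2\alpha-1$. Thus $\gamma_1=(\alpha-1)/(2\alpha-1)$ and $p_0=d-1$. Only $\br=(\alpha-1)\bm1$ has $\br^T\bu=b(\bu)$ throughout $\cK_0$, so the index $0$ is regular.

Now let $k\ge1$. The new constraint is strict at $\be_k/\alpha$. For $d\le3$ the minimizer is therefore unchanged. For $d=4$ the minimizers form a nondegenerate part of the old segment, and the regularity argument above still applies.

Let $d\ge5$. By symmetry, $t=w_k$ is a largest coordinate of any minimizer. The others are at most $(1-\alpha t)/(\alpha-1)$, so
\[
|\bw|\le\min\Big\{\frac1{\alpha-1},\ t+\frac{(d-1)(1-\alpha t)}{\alpha-1}\Big\}.
\]
The two entries agree at $t^*=(d-2)/\{\alpha(d-2)+1\}$, which lies between $1/(2\alpha-1)$ and $1/\alpha$. The resulting lower bound on the ratio in \eqref{eq:polar} is strictly decreasing for $t\le t^*$. For $t\ge t^*$, it is the value of the ratio on the segment from $\bm1/(2\alpha-1)$ to $\be_k/\alpha$. This linear-fractional function is strictly increasing, by the comparison of its endpoint values made above. The point of the segment with $t=t^*$ is feasible, and is therefore the unique minimizer. This gives $p_k=0$ and the stated value of $\beta_1$.
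\end{proof}

\begin{proof}[Proof of Theorem \ref{th:multi}]
\emph{Upper bounds.} Start from $A_0=[0,1]^d$. At stage $s$, apply Lemma \ref{lem:estimate} conditionally on the past, with $A=A_{s-1}$ and budget $\lfloor n/K\rfloor$. Let $\widehat f_s=f_{\bth}$, where $\bth$ is the mean of \eqref{eq:post}. Let $A_s$ be the set $A'$ of Lemma \ref{lem:cover}, with a large enough power of $\log n$ in the thresholds. That lemma verifies the hypothesis needed at the next stage. If a set is empty or a node receives no observations, stop and report arbitrary values. With probability tending to one this does not happen, every point of $A_K$ is at distance $\lessapprox n^{-\beta_K}$ from $\bmu$, and $|\sup_{A_{K-1}}\widehat f_K-M|\lessapprox n^{-\gamma_K}$.

\emph{Lower bounds.} Fix a $K$-stage procedure and $\zeta>0$ with $2K\zeta<1-2\eta$. Let $P_g^s$ be the law of the seed and the first $s$ batches when the regression function is $g$. For $1\le s\le K$ and $0\le k\le d$, choose $\bu\in U_s$ with $b(\bu)-u_k=\beta_{s,k}$, and put
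\[
\psi_{s,k}(\bx)=n^{-\beta_{s,k}}\bx^{\be_k}\prod_{l=1}^d\phi(n^{u_l}x_l).
\]
Also put $\psi_{0,k}(\bx)=\bx^{\be_k}$. For $s\ge1$ and $\br\in\cR$, we have $\|D^{\br}\psi_{s,k}\|_\infty\lesssim n^{\br^T\bu-b(\bu)}\le1$. Moreover, $|\psi_{s,k}|\le n^{-b(\bu)}$, and $\psi_{s,k}$ vanishes outside the box $B_{\bu}=\prod_l[-n^{-u_l},n^{-u_l}]$. Since $2\|\bu\|_\infty\le\beta_{s,k}\le\gamma_s$,
\begin{align}\label{eq:affine}
\psi_{s,k}(\bx)=n^{-\beta_{s,k}}\bx^{\be_k}\qquad\text{whenever }\|\bx\|_\infty\le n^{-\gamma_s/2}/2.
\end{align}

Starting from $g_0$ and $\bz_0$, we construct functions $g_s$, points $\bz_s$ and constants $\kappa_s>0$. The constants will not depend on $n$ or on the procedure. For $\bt=(t_0,\dotsc,t_d)\in[-1,1]^{d+1}$, write
\[
g_{s,\bt}=g_s+\kappa_s\sum_{k=0}^dt_k\psi_{s,k}(\cdot-\bz_s),\qquad\bz_{s,\bt}=\bz_s+\kappa_s\bm\Gamma^{-1}\big(t_kn^{-\beta_{s,k}}\big)_{k=1}^d.
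\]
The pair $(g_{s+1},\bz_{s+1})$ will be $(g_{s,\bt},\bz_{s,\bt})$ for a suitable $\bt$. We take the $\kappa_s$ so small that $\|g_{s,\bt}-g_0\|_{\cR}\le\kappa_*$ always holds. All these functions are then strictly concave members of $\cF(\cR)$.

For $1\le s'\le s$, \eqref{eq:facts} gives $\|\bz_{s,\bt}-\bz_{s'}\|\lesssim n^{-2\gamma_{s'}/3}=o(n^{-\gamma_{s'}/2})$. By \eqref{eq:affine}, for large $n$ every perturbation in $g_{s,\bt}$ is affine near $\bz_{s,\bt}$, and their gradients there add up to $\bm\Gamma(\bz_{s,\bt}-\bz_0)$. Hence $\bz_{s,\bt}$ is the mode of $g_{s,\bt}$.

We show by induction that the choices can be made so that
\begin{align}\label{eq:induct}
\TV(P^s_{g_s},P^s_{g_{s,\bt}})\le2s\zeta\qquad\text{for all }\bt.
\end{align}
This is trivial for $s=0$. Suppose that it holds for some $s<K$, and let $\bt$ be uniformly distributed. For every $\bx$ and every $\bu\ge\bm0$,
\begin{align}\label{eq:spread}
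\Pr(\bx-\bz_{s,\bt}\in B_{\bu})\lesssim n^{-c_s(\bu)}.
\end{align}
To see this, take $S$ and $T$ attaining the maximum in \eqref{eq:rec}, and condition on the $t_k$ with $k\notin T$. The coordinates of $\bz_{s,\bt}$ in $S$ are then an affine function of $(t_k)_{k\in T}$. By the choice of $\bm\Gamma$, its determinant has absolute value $\asymp\prod_{k\in T}n^{-\beta_{s,k}}$. These coordinates must fall in a box of volume $2^{|S|}\prod_{k\in S}n^{-u_k}$, which proves \eqref{eq:spread}.

Now let
\[
V_{\bt}=\sum_i\sum_{k=0}^d\psi_{s+1,k}(\bX_i-\bz_{s,\bt})^2,
\]
where $i$ runs over the first $s+1$ batches. This variable is a function of the seed and the first $s$ batches. The vector $\bu$ defining $\psi_{s+1,k}$ lies in $U_{s+1}$, so $n^{1-2b(\bu)-c_s(\bu)}\le1$. By \eqref{eq:spread}, the average of $V_{\bt}$ over $\bt$ is at most a constant $C_s$, whatever the design points are. We may therefore fix $\bt$ with $\mathrm E_{g_s}V_{\bt}\le C_s$, and use it to define $g_{s+1}$ and $\bz_{s+1}$. Markov's inequality and \eqref{eq:induct} give
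\[
P_{g_{s+1}}(V_{\bt}>C_s/\zeta)\le(2s+1)\zeta.
\]
For every $\bt'\in[-1,1]^{d+1}$, we have $\sum_i(g_{s+1,\bt'}-g_{s+1})(\bX_i)^2\le(d+1)\kappa_{s+1}^2V_{\bt}$. Lemma \ref{lem:tv} thus yields
\[
\TV(P^{s+1}_{g_{s+1}},P^{s+1}_{g_{s+1,\bt'}})\le(2s+1)\zeta+\frac{\kappa_{s+1}}{2\sigma}\sqrt{(d+1)C_s/\zeta}.
\]
A small enough $\kappa_{s+1}$ completes the induction.

Finally, use \eqref{eq:induct} with $s=K$, $t_k=1$ and the other coordinates of $\bt$ equal to zero. For $k\ge1$, the modes of $g_K$ and $g_{K,\bt}$ are $\asymp n^{-\beta_{K,k}}$ apart. For $k=0$, their maxima differ by $\kappa_Kn^{-\gamma_K}$. The two-point bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:accel}]
Choose $l$ with $\alpha_l=\ua$. Suppose that $\beta_{K-1}\ge1/(2\ua)$. Any $\bu$ with $b(\bu)<1/2$ has $\|\bu\|_\infty<1/(2\ua)$, and so $c_{K-1}(\bu)=0$. Thus $U_K=\{b\ge1/2\}$. On this set $b(\bu)-u_k\ge(1-1/\ua)/2$, with equality for $k=l$ and $\bu=\be_l/(2\ua)$. This gives the stated exponents. If instead $\beta_{K-1}<1/(2\ua)$, put
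\[
t=\frac{1+\beta_{K-1}}{2\ua+1}<\frac1{2\ua}.
\]
Since $c_{K-1}(t\be_l)\ge t-\beta_{K-1}$, we have $t\be_l\in U_K$. Hence $\beta_K\le(\ua-1)t$ and $\gamma_K\le\ua t$, which proves (i).

For the upper bounds in (ii) and (iii), let $\widetilde f$ be the restriction of $f$ to $\cQ$, rescaled to the unit cube. For $\bj\ne\bm0$, apply \eqref{eq:peano} with $\br=\ua\be_k$, where $j_k=\|\bj\|_\infty$. For $|\be|\le1$, this gives
\[
\|D^{\be}(\widetilde f-\Delta_{\bm0}\widetilde f)\|_\infty\lesssim\delta_n^{\ua}\sum_{\bj\ne\bm0}2^{-(\ua-1)\|\bj\|_\infty}\lesssim\delta_n^{\ua}.
\]
The largest error $\xi=\max_{\bx}|\theta_{\bx}-f(\bx)|$ over the $(q+1)^d$ nodes satisfies $\mathrm E\xi^2\lesssim1/n$, jointly over the data and the posterior draw. On the event $\bmu\in\cQ$, \eqref{eq:argmax} gives
\[
\|\bmu_{\bth}-\bmu\|\lesssim\delta_n^{-1}(\delta_n^{\ua}+\xi),\qquad|M_{\bth}-M|\lesssim\delta_n^{\ua}+\xi.
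\]
In (iii), this event has probability tending to one by Theorem \ref{th:post}. In (ii), it has probability at least $1-\eta/2$ for a suitable $(K-1)$-stage pilot with budget $\lfloor n/2\rfloor$, if $\delta_n=Cn^{-1/(2\ua)}$ with $C$ large. Both upper bounds follow.

For the lower bounds in (ii), compare $g_0$ with $g_0+\kappa n^{-1/2}$ and with $g_0+\kappa n^{-1/2}y\phi(y)$, where $y=n^{1/(2\ua)}(x_l-1/2)$. For a small constant $\kappa$, both alternatives lie in $\cF(\cR)$. By Lemma \ref{lem:tv}, their laws are within total variation distance $\kappa/(2\sigma)$ of the law under $g_0$, for any sequential design. The first changes the maximum by $\kappa n^{-1/2}$. The second has $l$th partial derivative $\kappa n^{-(\ua-1)/(2\ua)}$ at $\bz_0$, so it moves the mode by at least a constant multiple of this amount.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Part (i) follows from Corollary \ref{cor:aniso}(i) and Theorem \ref{th:accel}(i). Part (iii) follows from Corollary \ref{cor:aniso}(iii), since $2(\ua-1)^2>2\ua-1$ for $\ua\ge3$.

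For (ii), suppose first that all $\alpha_k$ equal $\alpha$. If $d\le4$, then $\beta_1=(\alpha-1)/(2\alpha+1)>1/(2\alpha)$. If $d\ge5$, Corollary \ref{cor:iso} gives $\rho_{n,1}(\bmu)\asymp n^{-\beta_1}$, and
\[
\beta_1=\frac{2\alpha-2}{4\alpha-2+d}\ge\frac1{2\alpha}\quad\text{if and only if}\quad d\le4\alpha^2-8\alpha+2.
\]
Theorems \ref{th:multi} and \ref{th:accel} give both claims, including the case of equality. For general $\bal$, the set $\cR_1$ contains the corresponding set for common smoothness $\ua$, so the sufficient condition carries over.

For (iv), symmetry gives $\beta_{s,k}=\beta_s$ for all $k\ge1$, and so $c_s(\bu)=\sum_k(u_k-\beta_s)_+$. Use the notation of \eqref{eq:xy}. Raising all coordinates below $y$ to $y$ changes neither $b(\bu)$ nor $\|\bu\|_\infty$, and does not decrease $c_s(\bu)$. It therefore suffices to minimize $(\alpha-1)(x+2y)$ and $\alpha x+(2\alpha-1)y$ over $x,y\ge0$, subject to
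\[
2\alpha x+(4\alpha-2)y+\max\{0,\ x+y-\beta_s,\ x+dy-d\beta_s\}\ge1.
\]
This constraint is a union of three half-planes, so each minimum is attained on an axis. The least feasible point on the $x$-axis is $x_s$. On the $y$-axis it is $\min\{1/(4\alpha-2),y_s\}$. The candidate $y=1/(4\alpha-2)$ never improves on $x=x_s$, and the formulas follow.
\end{proof}

\section{Appendix}\label{sec:appendix}
The first lemma is the standard estimate for sparse grid expansions.

\begin{lemma}\label{lem:approx}
Let $P_j$ be piecewise interpolation or piecewise $L_2$ projection of degree $q$, and let $\|f\|_{\cR}<\infty$. If $|\be|\le2$, $\br\in\cR$, and $r_k=0$ whenever $j_k=0$, then
\begin{align}\label{eq:peano}
\|D^{\be}\Delta_{\bj}f\|_\infty\lesssim2^{(\be-\br)^T\bj}\|D^{\br}f\|_\infty.
\end{align}
Moreover, $\|D^{\be}\Delta_{\bj}f\|_\infty\lesssim2^{\be^T\bj-b(\bj)}\|f\|_{\cR}$, and $D^{\be}f=\sum_{\bj}D^{\be}\Delta_{\bj}f$ with absolute and uniform convergence.
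\end{lemma}

\begin{proof}
For $j\ge1$, the functional $g\mapsto(P_j-P_{j-1})g(x)$ is integration against a measure of bounded total variation on an interval of length $2^{1-j}$. It annihilates polynomials of degree at most $q$. By Taylor's formula with integral remainder, for $0\le r\le q$ it equals $\int g^{(r)}\,d\nu$, where $\nu$ has total variation $\lesssim2^{-jr}$. For $j=0$ the same holds with $r=0$. Taking products of these measures proves \eqref{eq:peano} for $\be=\bm0$ and smooth $f$. Dilation and mollification remove the smoothness requirement, and Markov's inequality for polynomials on each cell gives the general $\be$.

Since $\cR$ is downward closed, $b(\bj)$ is attained at some $\br$ to which \eqref{eq:peano} applies. This gives the second bound, which is summable because $b(\bj)-\be^T\bj\ge\|\bj\|_\infty$. The partial sum over $\{0,\dotsc,m\}^d$ is $P_m^{\otimes d}f$. This operator reproduces quadratics and $\bm Hf$ is Lipschitz, so $\|D^{\be}(P_m^{\otimes d}f-f)\|_\infty\lesssim2^{-m(3-|\be|)}\|f\|_{\cR}\to0$.
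\end{proof}

\begin{lemma}\label{lem:shell}
For $0\le k\le d$, uniformly in $\ell\ge0$,
\[
\sum_{\bj:\,\ell\le v(\bj)<\ell+1}2^{-\Phi_k(\bj)}\lesssim(\ell+1)^{p_k}.
\]
\end{lemma}

\begin{proof}
Hoffman's theorem \cite{Hoffman} states that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation of an inequality. Since $\Phi_k$ is a maximum of finitely many linear forms, it gives $\Phi_k(\bu)\ge c\,\mathrm{dist}(\bu,\cK_k)$ for some $c>0$ and all $\bu\ge\bm0$.

The function $v$ is Lipschitz, homogeneous, comparable to $|\cdot|$, and linear on $\cK_k$. Hence, for $m\ge1$, any $\bj$ in the sum with $\mathrm{dist}(\bj,\cK_k)\le m$ lies within distance $O(m)$ of $\ell\cdot\{\bu\in\cK_k:v(\bu)=1\}$. This polytope is covered by $O((\ell+1)^{p_k})$ unit balls, so there are $O((\ell+1)^{p_k}m^d)$ such $\bj$. The claim follows from $\sum_{m\ge1}m^d2^{-c(m-1)}<\infty$.
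\end{proof}

\begin{lemma}\label{lem:tv}
For any sequential design with at most $n$ observations, any bounded regression functions $g$ and $g+\psi$, and any $y>0$,
\[
\TV(P_g,P_{g+\psi})\le P_g\Big(\sum_i\psi(\bX_i)^2>y\Big)+\frac{\sqrt y}{2\sigma}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law under which $Y_i$ has conditional mean $(g+\psi)(\bX_i)$ as long as $\sum_{l\le i}\psi(\bX_l)^2\le y$, and $g(\bX_i)$ afterwards. By the chain rule, the Kullback--Leibler divergence from $P_g$ to $Q$ is at most $y/(2\sigma^2)$. Pinsker's inequality gives $\TV(P_g,Q)\le\sqrt y/(2\sigma)$. The laws $Q$ and $P_{g+\psi}$ agree on the event $E=\{\sum_i\psi(\bX_i)^2\le y\}$. For every event $B$, therefore,
\[
P_g(B)\le P_g(E^c)+Q(B\cap E)+\frac{\sqrt y}{2\sigma}\le P_g(E^c)+P_{g+\psi}(B)+\frac{\sqrt y}{2\sigma}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGT} Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2024). Estimating the minimizer and the minimum value of a regression function under passive design. \emph{J. Mach. Learn. Res.} \textbf{25}(11), 1--37.
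\bibitem{APT} Akhavan, A., Pontil, M. and Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. \emph{Adv. Neural Inf. Process. Syst.} \textbf{33}.
\bibitem{Alpert} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} \textbf{24}, 246--262.
\bibitem{BGZ} Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.} \textbf{40}, 2850--2876. Correction: \textbf{49} (2021), 612--613.
\bibitem{BG} Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. \emph{Acta Numer.} \textbf{13}, 147--269.
\bibitem{Chen} Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. \emph{Ann. Statist.} \textbf{16}, 1330--1334.
\bibitem{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} \textbf{19}, 668--701.
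\bibitem{DTU} D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
\bibitem{Hoffman} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} \textbf{49}, 263--265.
\bibitem{Lin} Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} \textbf{28}, 734--755.
\bibitem{Loginov} Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
\bibitem{Minsker} Minsker, S. (2013). Estimation of extreme values and associated level sets of a regression function via selective sampling. \emph{Proc. Mach. Learn. Res.} \textbf{30}, 105--121.
\bibitem{MP} Mokkadem, A. and Pelletier, M. (2007). A companion for the Kiefer--Wolfowitz--Blum stochastic approximation algorithm. \emph{Ann. Statist.} \textbf{35}, 1749--1772.
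\bibitem{Neumann} Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. \emph{Statist. Sinica} \textbf{10}, 399--431.
\bibitem{PRCS} Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. \emph{Ann. Statist.} \textbf{44}, 660--681.
\bibitem{PT} Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} \textbf{26}, 126--133.
\bibitem{Smolyak} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} \textbf{4}, 240--243.
\bibitem{Suzuki} Suzuki, T. (2018). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. arXiv:1810.08033.
\bibitem{WBS} Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
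\bibitem{YG} Yoo, W. W. and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. \emph{Bernoulli} \textbf{25}, 2330--2358. Definitions are taken from arXiv:1608.03913.
\bibitem{Zhang} Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
\end{thebibliography}
\end{document}
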